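# A log-star threshold for the consistency of the MLE in Gamma mixtures with a structural shape parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Gamma mixtures are fitted to incomes and insurance losses, which often have Pareto tails. When the components share a shape parameter and the data come from a finite mixture, the maximum likelihood estimator (MLE) is known to be consistent. No finite Gamma mixture has a Pareto tail, however, and we ask how many components the MLE needs for such data. When the tail index is below one, the fitted distribution of order $m_n$ is consistent if and only if $m_n-\log^*n\to\infty$. Here $\log^*n$ is the number of logarithms needed to reduce $n$ to at most one. At tail index one the threshold is halved. Below the threshold, the fitted shape tends to zero at an explicit iterated-logarithm rate. For a fixed order and a tail index below one, the fitted mixing proportions are asymptotically determined by the sample size and do not depend on the population. For infinite Gamma mixtures and slowly growing orders, the same threshold governs the estimation of the shape and the mixing distribution.

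## 1. Introduction

A Gamma mixture with a structural shape parameter has the density
$$
f(x;r,G)=\int_0^\infty \frac{x^{r-1}e^{-x/\theta}}{\theta^r\,\Gamma(r)}\,dG(\theta),\qquad x>0. \tag{1}
$$
All subpopulations share the shape $r$, and $G$ is the distribution of their scales. Let $\mathbb G_m$ be the set of mixing distributions with at most $m$ support points. The MLE $(\hat r,\hat G)$ of order $m$ maximizes the likelihood over $\mathbb R^+\times\mathbb G_m$. We write $\hat F$ for the fitted distribution function.

The consistency theory for mixtures begins with Kiefer and Wolfowitz (1956). When the shape is known and the number of components is unrestricted, the MLE of $G$ is consistent without moment conditions (Jewell, 1982; Pfanzagl, 1988). Chen (2017) explains why Pfanzagl's convexity argument is not available on $\mathbb G_m$. Leroux (1992) treats estimated orders under integrability conditions on the log density, and Liu et al. (2019) treat finite mixtures with a structural scale. For model (1), He and Chen (2022) prove strong consistency when the true mixing distribution lies in $\mathbb G_m$. Their main step confines $\hat r$ to a compact interval $[\tau,\Delta]$. They then fit household incomes and read the small components with large scales as rich subpopulations.

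The applications of this model suggest a further question. Incomes and losses are commonly described by Pareto tails, and some loss data point to an infinite mean (Nešlehová et al., 2006). Finite mixtures can approximate Pareto laws closely (Feldmann and Whitt, 1998). Indeed, they are weakly dense, so a minimum distance fit is consistent whenever $m_n\to\infty$. Does maximum likelihood share this property? If it does not, how many components does it need?

Let $\log_k$ denote the $k$-fold logarithm. For a regularly varying tail of index $\kappa\in(0,1)$, we obtain the following answers.

- The fitted distribution is consistent if and only if $m_n-\log^*n\to\infty$. This condition is also sufficient for every continuous population with some finite positive and negative moments.
- If $m_n-\log^*n\to-\infty$, then $\hat r\sim\kappa/\{(1-\kappa)\log_{m_n}n\}$, and $\hat F(x)\to e^{-1}$ for every $x>0$.
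- For fixed $m$, with components ordered by scale, $\hat\alpha_{j+1}/\hat\alpha_j\sim1/\log_{m-j}n$. Thus a two-component fit reports a rich subpopulation of proportion about $1/\log n$, whatever the value of $\kappa$.

The closest earlier work that we know concerns clustering and outliers. Hennig (2004) studies how outliers break down the MLE of a mixture. Blanchard et al. (2025) show that $k$-means can be inconsistent under infinite variance because an extreme observation captures a center. They keep $k$ fixed and restore consistency by balancing the clusters. In our model the effect passes from each component to the next, and the threshold is the length of this cascade.

Section 2 collects the basic inequalities. Section 3 determines the range of $\hat r$, and Section 4 proves the consistency theorems. Section 5 describes the fitted subpopulations. Section 6 gives an example, and Section 7 concludes.

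## 2. Properties of the likelihood and of the sample

### 2.1. Preparation

Let $x_1,x_2,\ldots$ be independent copies of a positive variable $X$ with distribution function $F$, and put $\bar F=1-F$. The order $m=m_n$ is nonrandom, with $1\le m<n$. We assume throughout:

**(A)** $F$ is continuous, and $\mathbb E(X^\delta+X^{-\delta})<\infty$ for some $\delta\in(0,1)$.

Let $F_n$ be the empirical distribution function. We write $P_n\chi=n^{-1}\sum_i\chi(x_i)$ and $P_n(\chi;A)=P_n(\chi\mathbb 1_A)$, and put $\bar x=P_nX$ and $\Lambda_n=P_n|\log X|$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

We describe a component by its mean $\mu=r\theta$. Define
$$
h(u)=u-1-\log u,\qquad \varphi(r)=\log\Gamma(r)+r-r\log r .
$$
The Bregman form of the Gamma density (see Banerjee et al., 2005) gives
$$
g(x;r,G):=xf(x;r,G)=e^{-\varphi(r)-\rho(x;r,G)},\qquad 
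\rho(x;r,G)=-\log\int e^{-rh(x/(r\theta))}\,dG(\theta)\ge0. \tag{2}
$$
The classical digamma inequality states that $0<-\varphi'(r)<1/r$. Since $\varphi(r)+\log r\to0$ as $r\to0$, it follows that
$$
\varphi(r)\ge-\log r\quad\text{for all }r>0. \tag{3}
$$
The MLE minimizes $Q_n(r,G)=\varphi(r)+P_n\rho(X;r,G)$. If the components have means $\mu_1,\ldots,\mu_m$, then
$$
Q_n(r,G)\ge-\log r+rW,\qquad W=W_n(\mu_1,\ldots,\mu_m):=P_n\min_jh(X/\mu_j). \tag{4}
$$
We write $\hat Q$ and $\hat W$ for these quantities at the MLE.

For $s>r$ we have
$$
x^{r-s}e^{-\lambda x}=\frac1{\Gamma(s-r)}\int_\lambda^\infty e^{-vx}(v-\lambda)^{s-r-1}\,dv. \tag{5}
$$
This gives the known nesting property: a mixture of shape $r$ is also a mixture of any larger shape, with an absolutely continuous mixing distribution.

We list the fitted means as $\hat\mu_1\le\cdots\le\hat\mu_m$, with proportions $\hat\alpha_j>0$, repeating a mean if necessary. Let $w_j(x)$ be the fitted posterior probability of component $j$.

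**Lemma 2.1.** *If the observations are distinct, an MLE exists. Every MLE satisfies*
$$
\hat\alpha_j=P_nw_j,\qquad \hat\alpha_j\hat\mu_j=P_n(Xw_j), \tag{6}
$$
$$
\hat W\le\sum_jP_n\{w_jh(X/\hat\mu_j)\}=\sum_j\hat\alpha_j\log\hat\mu_j-P_n\log X\le1/\hat r. \tag{7}
$$

*Proof.* Moving the means into $[\min_i x_i,\max_i x_i]$ can only increase the likelihood. On that interval $W$ has a positive minimum, because $m<n$. By (4), we may also restrict $r$ to a compact interval, so an MLE exists. The likelihood equations for the proportions and the means are (6), and they imply the equality in (7). The equation for $r$ says that the common value is $-\varphi'(\hat r)$. ∎

Draw $X$ from $F_n$, and then draw $J$ with probabilities $w_j(X)$. By Lemma 2.1, $J$ has distribution $(\hat\alpha_j)$, and the expectation of $h(X/\hat\mu_J)$ is at most $1/\hat r$. Since $h$ diverges at $0$ and $\infty$, *the distribution of $\hat\mu_J$ is tight in $(0,\infty)$ whenever $F_n\to F$ and $\hat r$ is bounded away from zero.*

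### 2.2. Tail conditions and truncated means

Put $\log_0x=x$, $\log_{k+1}x=\log\max(1,\log_kx)$, and $\log^*x=\min\{k:\log_kx\le1\}$.

Let $H(t)=\mathbb E\min(X,t)=\int_0^t\bar F$, and let $H_n$ be its empirical version. For $K>1$, let $t_K$ be the unique solution of $t/H(t)=K$, and put
$$
b(K)=H(t_K)=t_K/K.
$$
Informally, $b(K)$ is the typical average of $K$ observations. It increases to $\mathbb EX$ as $K\to\infty$. For an integer $q\ge1$ and a number $\beta>0$, we use two conditions:

**(T)** $\ \log b(K)\sim\beta\log_qK$ as $K\to\infty$.

**(T⁺)** $\ \limsup_{K\to\infty}\log b(K)/\log_qK\le\beta$.

Condition (T) is equivalent to $\log H(t)\sim\frac{\beta}{1+\beta}\log t$ when $q=1$, and to $\log H(t)\sim\beta\log_qt$ when $q\ge2$. The main cases are as follows.

- If $\bar F(x)=x^{-\kappa+o(1)}$ with $0<\kappa<1$, then (T) holds with $q=1$ and $\beta=(1-\kappa)/\kappa$.
- If $\bar F(x)\asymp1/x$, then (T) holds with $q=2$ and $\beta=1$.
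- Assumption (A) gives $H(t)\le Ct^{1-\delta}$, so (T⁺) always holds with $q=1$ and $\beta=1/\delta$.

We abbreviate
$$
L_i=\log_{qi}n,\qquad D_n=qm_n-\log^*n .
$$
Since $\log^*L_i=(\log^*n-qi)^+$, we have $L_m\to\infty$ exactly when $D_n\to-\infty$. Likewise, $L_m$ is bounded exactly when $D_n$ is bounded below.

**Lemma 2.2.** *The following statements hold almost surely.*

*(a) $\Lambda_n\to\mathbb E|\log X|$. For all large $n$, $\sup|F_n-F|\le n^{-1/3}$ and*
$$
b(K)/2\le H_n(t_K)\le2b(K)\qquad(1<K\le n^{1/4}). \tag{8}
$$

*(b) Under (T⁺), $\limsup(\log\bar x)/L_1\le\beta$. Under (T), $\log\bar x\sim\beta L_1$.*

*Proof.* The first two claims in (a) follow from the strong law and the Dvoretzky–Kiefer–Wolfowitz inequality. The second gives $|H_n(t)-H(t)|\le tn^{-1/3}$, and hence (8).

For the upper bound in (b), we may assume $\mathbb EX=\infty$. In that case Feller (1946) proved that $\sum_{i\le n}x_i/a(n)\to0$ almost surely if $a(n)/n$ is nondecreasing and $\sum_n\bar F(a(n))<\infty$.

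Take $\beta<\beta'<\beta''$ and $a(u)=u\exp(\beta''\log_qu)$. For large $t$, (T⁺) gives $H(t)\le t^{\beta'/(1+\beta')}$ if $q=1$, and $\log H(t)\le\beta'\log_qt$ if $q\ge2$. In both cases there is an $\eta>0$ such that
$$
H(a(u))^{1+\eta}\le a(u)/u\le a'(u)
$$
for large $u$. Since $H'=\bar F$,
$$
\int^\infty\bar F(a(u))\,du\le\int^\infty H^{-1-\eta}\,dH<\infty .
$$
Feller's theorem applies, and we let $\beta''\downarrow\beta$.

For the lower bound, take $K=n/(\log n)^2$. The variables $\min(x_i,t_K)/t_K$ lie in $[0,1]$, and their sum has mean $(\log n)^2$. By Chernoff's inequality, $\bar x\ge H_n(t_K)\ge b(K)/2$ except with probability at most $\exp\{-(\log n)^2/8\}$. These probabilities are summable, and $\log b(K)\sim\beta L_1$ under (T). ∎

From now on we fix a sample path with distinct observations on which Lemma 2.2 holds. Apart from further uses of the strong law, the arguments are deterministic. They apply to every choice of MLE and along every subsequence.

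### 2.3. Inequalities

The next lemma drives the cascade. The largest mean must account for the average of $n$ observations. Each other mean $\mu_j$ must account for the average of roughly $\log\mu_{j+1}$ observations.

**Lemma 2.3.** *Let $n$ be large, let $\mu_1\le\cdots\le\mu_m$, and put $W=W_n(\mu_1,\ldots,\mu_m)$. For any $B\ge5(W+1+\Lambda_n)$:*

*(a) $\log\mu_1\le W+1+\Lambda_n$;*

*(b) $\mu_m\ge\bar x/B$;*

*(c) if $1<K\le n^{1/4}$ and $\log\mu_{j+1}\ge BK$, then $\mu_j\ge b(K)/B$.*

*Proof.* The inequalities $h(u)\ge-1-\log u$ and $h(u)\ge u/2-1$ give (a) and (b), respectively. For (c), apply the first to the components $k>j$ and the second to the components $k\le j$. This gives
$$
\min_kh(x/\mu_k)\ge\tfrac12\min(x/\mu_j,\,BK)-1-|\log x| .
$$
If $\mu_j<b(K)/B$, averaging and using (8) yields
$$
W+1+\Lambda_n\ge\frac{BH_n(t_K)}{2b(K)}\ge\frac B4,
$$
which contradicts the choice of $B$. ∎

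## 3. Range of the MLE of the structural shape parameter

We first show that a good fit must spend one component on each of the scales $e^{\beta L_1},e^{\beta L_2},\ldots$. We then show that one component for each scale is enough.

**Lemma 3.1.** *Assume (T), and let $0<\epsilon\le\beta/2$. There is a constant $K_0$ such that, for all large $n$, all $\mu_1\le\cdots\le\mu_m$ and all $1\le i\le m$,*
$$
L_i\ge K_0\ \text{ and }\ W_n(\mu_1,\ldots,\mu_m)\le L_i^2\quad\Longrightarrow\quad\log\mu_{m-i+1}\ge(\beta-\epsilon)L_i .
$$

*Proof.* The hypothesis for $i$ implies the hypothesis for all smaller indices, so we use induction. If $K_0$ is large, Lemma 2.3 applies with $B=6L_i^2$. The case $i=1$ follows from Lemmas 2.3(b) and 2.2(b).

For $i\ge2$, put $K=\beta L_{i-1}/(2B)$. Since $e^{L_i}\le L_{i-1}\le\log n$, we have $1<K\le n^{1/4}$. The induction hypothesis gives $\log\mu_{m-i+2}\ge BK$. By Lemma 2.3(c),
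$$
\log\mu_{m-i+1}\ge\log b(K)-\log B .
$$
The right side is a function of $L_i$ alone. As $L_i\to\infty$, we have $\log K\sim\log L_{i-1}$, so this function is asymptotic to $\beta L_i$. It therefore exceeds $(\beta-\epsilon)L_i$ when $K_0$ is large. ∎

**Lemma 3.2.** *Assume (T⁺), and let $\epsilon>0$. There are constants $K_0$, $C$ and $\eta\in(0,1)$ with the following property. Put $u_0=\infty$ and, for $k\ge1$, put $u_k=t_K$ with $K=L_k^{1+\eta}$. For all large $n$ and every $k\ge0$ with $L_k\ge K_0$,*
$$
P_n(X;X\le u_k)\le\exp\{(\beta+\epsilon)L_{k+1}\}. \tag{9}
$$
*Moreover, for every $r>0$ and $G_0\in\mathbb G_l$, there is a $G\in\mathbb G_{l+k}$ such that*
$$
P_n\rho(X;r,G)\le P_n\{\rho(X;r,G_0);X\le u_k\}+C(1+r)L_k^{-\eta}.
$$

*Proof.* Choose $\eta$ with $\beta\eta<\epsilon$. For $k=0$, use Lemma 2.2(b) and take $G=G_0$. For $k\ge1$, (8) gives
$$
P_n(X;X\le u_k)\le2b(L_k^{1+\eta}),\qquad P_n(X>u_k)\le H_n(u_k)/u_k\le2L_k^{-1-\eta}.
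$$
The first bound and (T⁺) prove (9) when $K_0$ is large.

For $i=1,\ldots,k$, add a component with mean $\nu_i=\exp\{(\beta+\epsilon+1)L_i\}$ and proportion $1/L_i$. Rescale $G_0$ so that the total mass is one. Since $L_{i-1}\ge2L_i$, the added mass is at most $2/L_k$. Hence $\rho$ increases by at most $4/L_k$ on $(0,u_k]$.

On $(u_i,u_{i-1}]$ we have $x>1$, so
$$
\rho(x;r,G)\le\log L_i+r(x/\nu_i+\log\nu_i).
$$
By (9) with index $i-1$, this interval contributes at most
$$
re^{-L_i}+2L_i^{-1-\eta}(\log L_i+r\log\nu_i)\le C(1+r)L_i^{-\eta}.
$$
Summing over $i$, and again using $L_{i-1}\ge2L_i$, completes the proof. ∎

**Theorem 3.1.** *Under (T), the following statements hold almost surely.*

*(a) If $D_n\to-\infty$, then*
$$
\hat r\sim\frac1{\beta\log_{qm}n},\qquad \hat W\sim\beta\log_{qm}n,\qquad \hat F(x)\to e^{-1}\ \text{ for every }x>0 .
$$

*(b) If $D_n$ is bounded below, then $\hat Q$ is bounded above, and eventually $\hat r\ge\tau$ for a constant $\tau>0$. For this part, (T⁺) is enough.*

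*(c) If $D_n$ is bounded, there are constants $\Delta$ and $C$ such that eventually $\tau\le\hat r\le\Delta$ and*
$$
\#\{j:\hat\mu_j\le T\}\le C+\log^*T\qquad\text{for all }T\ge1. \tag{10}
$$

*Proof.* Let $k<m$ and $L_k\ge K_0$. Apply Lemma 3.2 to the single component with mean $\exp\{(\beta+\epsilon)L_{k+1}\}$. By (9), for every $r>0$,
$$
\hat Q\le\varphi(r)+r\{(\beta+\epsilon)L_{k+1}+C\}+CL_k^{-\eta}. \tag{11}
$$

(a) Take $k=m-1$ and $r=1/(\beta L_m)$. Since $\epsilon$ is arbitrary,
$$
\hat Q\le\log(\beta L_m)+1+o(1).
$$
On the other hand, either $\hat W>L_m^2$, or Lemmas 3.1 and 2.3(a) apply. In both cases $\hat W\ge(\beta-o(1))L_m$. By (4),
$$
\hat Q\ge\log\hat W+1+h(\hat r\hat W).
$$
Comparing the bounds gives $\hat W\sim\beta L_m$ and $\hat r\hat W\to1$.

Lemma 3.1 now gives $\hat r\log\hat\mu_1\ge1-o(1)$, while (7) gives $\sum_j\hat\alpha_j\hat r\log\hat\mu_j\le1+o(1)$. Since $\hat r\log\hat r\to0$, it follows that $\hat r\log\theta\to1$ in $\hat G$-probability. The Gamma distribution function at $x$ equals $(x/\theta)^r/\Gamma(r+1)$ times a factor in $[e^{-x/\theta},1]$. Therefore $\hat F(x)\to e^{-1}$.

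(b) Let $k$ be the largest index below $m$ with $L_k\ge K_0$. Then $L_{k+1}\le\max(K_0,L_m)$, which is bounded. Taking $r=1$ in (11) bounds $\hat Q$, and (4) gives $\hat r\ge e^{-\hat Q}$.

(c) By (b) and (7), $\hat W\le1/\tau$. Apply Lemma 3.1 with $\epsilon=\beta/2$. For all $T$ above some constant, $L_i>T$ implies $\hat\mu_{m-i+1}\ge e^{\beta T/2}>T$. The remaining indices satisfy $qi\ge\log^*n-\log^*T$. There are at most $1+(|D_n|+\log^*T)/q$ of them, which proves (10).

To bound $\hat r$ from above, we count observations near the means, as He and Chen (2022) do. Choose $x_0$ with $F(x_0)\ge3/4$. By (10), at most a fixed number $l$ of the means lie below $2x_0$. Choose $\gamma\in(0,\log2)$ so that every interval $[\mu e^{-\gamma},\mu e^\gamma]$ has probability at most $1/(4l)$. Eventually, at least a quarter of the observations lie outside all such intervals around the fitted means. Hence $1/\hat r\ge\hat W\ge h(e^{-\gamma})/4$. ∎

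For a fixed order, the qualitative conclusion needs no tail condition.

**Corollary 3.1.** *Let $m$ be fixed. If $\mathbb EX<\infty$, then almost surely $\hat r$ eventually lies in an interval $[\tau,\Delta]\subset\mathbb R^+$. If $\mathbb EX=\infty$, then $\hat r\to0$ almost surely.*

*Proof.* If $\mathbb EX<\infty$, comparison with the standard exponential density bounds $\hat Q$ from above. This gives $\tau$, and the counting argument in (c) gives $\Delta$.

Suppose that $\mathbb EX=\infty$ and that $\hat W$ is bounded along a subsequence. Since $\bar x\to\infty$ and $b(K)\to\infty$, Lemma 2.3(b,c) sends $\hat\mu_m,\ldots,\hat\mu_1$ to infinity in turn. This contradicts Lemma 2.3(a). Thus $\hat r\le1/\hat W\to0$. ∎

## 4. Consistency of the MLE

We can now state the main results. The first does not require $F$ to be a Gamma mixture, and its only upper restriction on the order is $m_n<n$.

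**Theorem 4.1.** *(a) Assume (T). If*
$$
qm_n-\log^*n\to\infty,
$$
*then $\sup_x|\hat F(x)-F(x)|\to0$ almost surely. Otherwise this convergence fails, even in probability.*

*(b) Under (A) alone, the almost sure convergence holds whenever $m_n-\log^*n\to\infty$. If $\mathbb EX<\infty$, it holds whenever $m_n\to\infty$.*

Suppose next that $F$ is a Gamma mixture. By (5), only its smallest possible shape is identifiable. Kim (2026) estimates the corresponding quantity for Gamma priors in a Poisson model by a neighborhood procedure. In our setting, the ordinary MLE finds it.

**Theorem 4.2.** *Suppose that $F$ has density $f(x;r^*,G^*)$, where $G^*$ is any distribution on $\mathbb R^+$ and $r^*$ is the smallest shape for which such a representation exists. Let $m_n=O\{(\log n)^{1/3}\}$. Then Theorem 4.1 remains true with the convergence of $\hat F$ replaced by*
$$
\hat r\to r^*\quad\text{and}\quad\hat G\to G^*\ \text{weakly}.
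$$

### 4.1. The fitted distribution

*Proof of Theorem 4.1.* Steps 1 and 2 prove convergence under (T⁺) with $D_n\to\infty$, and also under $\mathbb EX<\infty$ with $m_n\to\infty$. This covers all the sufficiency claims.

*Step 1: an upper bound on $\hat Q$.* Let $Q(s,G)=\varphi(s)+\mathbb E\rho(X;s,G)$. We claim that
$$
\limsup\hat Q\le Q(s,G)\quad\text{for every }s>0\text{ and every distribution }G\text{ on }\mathbb R^+. \tag{12}
$$
Fix $K\ge K_0$, and let $k$ be the largest index with $L_k\ge K$. Then $L_k$ is bounded, so for large $n$ we have $u_k\le u$ for a finite constant $u=u(K)$. Also $qk\le\log^*n$, so $m-k\to\infty$.

For a finitely supported $G_0$, we have $0\le\rho(x;s,G_0)\le C(1+x+|\log x|)$. Lemmas 3.2 and 2.2(a) therefore give
$$
\limsup\hat Q\le\varphi(s)+\mathbb E\{\rho(X;s,G_0);X\le u\}+C(1+s)K^{-\eta}.
$$
Let $G_0\to G$ weakly. The bound on $\rho$ is uniform along this sequence, because $G_0$ eventually keeps mass $1/2$ on a fixed compact set. Apply dominated convergence, and then let $K\to\infty$. This proves (12).

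If $\mathbb EX<\infty$ and $m_n\to\infty$, the same argument works with $k=0$ and $u=\infty$. In both settings $\hat Q$ is bounded above, so $\hat r$ is bounded away from zero.

*Step 2: identification of the limits.* Take a subsequence along which $\hat r\to r_0\in(0,\infty]$. Let $Z_s$ be an independent Gamma variable with shape $s$ and mean one. In the coupling that follows Lemma 2.1, $\hat F$ is the distribution of $\hat\mu_JZ_{\hat r}$. If $r_0=\infty$, both $\hat\mu_J/X$ and $Z_{\hat r}$ tend to one in probability, so $\hat F\to F$.

If $r_0<\infty$, tightness lets us assume that $\hat G\to G_0$. Then $\rho(\cdot\,;\hat r,\hat G)$ converges locally uniformly. Since $\rho\ge0$,
$$
Q(r_0,G_0)\le\liminf\hat Q<\infty.
$$
By (12), $(r_0,G_0)$ minimizes $Q$ over all shapes and mixing distributions.

Put $g_0=g(\cdot\,;r_0,G_0)$. Let $g_{s,\mu}$ be the function (2) for one component with shape $s>r_0$ and mean $\mu$. By (5), $(1-t)g_0+tg_{s,\mu}$ corresponds to a mixture of shape $s$. Hence
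$$
\mathbb E\log\{1-t+tg_{s,\mu}(X)/g_0(X)\}\le0 .
$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives $\mathbb E\{g_{s,\mu}(X)/g_0(X)\}\le1$.

Now let $\chi$ be continuous with $0\le\chi\le1$, and integrate this inequality against $\chi(\mu)g_0(\mu)\,d\mu/\mu$. As $s\to\infty$,
$$
\int g_{s,\mu}(x)\chi(\mu)g_0(\mu)\frac{d\mu}\mu=\mathbb E\{(\chi g_0)(x/Z_s)\}\to\chi(x)g_0(x).
$$
A second use of Fatou's lemma gives $\mathbb E\chi(X)\le\int\chi(x)f(x;r_0,G_0)\,dx$. The same holds for $1-\chi$, so $F$ has density $f(\cdot\,;r_0,G_0)$.

Every subsequence thus has a further subsequence along which $\hat F\to F$ weakly. The convergence is uniform because $F$ is continuous.

*Step 3: necessity.* Assume (T), and suppose that $D_n\not\to\infty$. Along a nonrandom subsequence, either $D_n\to-\infty$ or $D_n$ is bounded. Theorem 3.1(a) settles the first case.

In the second case, $(\hat r,\hat G)$ is relatively compact by Theorem 3.1(c). The support of every limit $(r_0,G_0)$, expressed in means, satisfies a bound of the form (10). It suffices to show that no such limit represents $F$, because then $\liminf\sup|\hat F-F|>0$ almost surely along the subsequence.

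Suppose that one does. Then $X$ has the distribution of $MZ_{r_0}$, where $M$ is the component mean. Put $H_0(t)=\mathbb E\min(M,t)$. We have
$$
\mathbb E\min(Z_{r_0},1)\,H_0(t)\le H(t)\le H_0(t).
$$
Thus $\log H_0(t)$ is asymptotic to a positive multiple of $\log_qt$. In particular, $M$ has infinitely many support points $\mu_1<\mu_2<\cdots\to\infty$. Since none lies between $\mu_j$ and $\mu_{j+1}$,
$$
H_0(t)\le H_0(\mu_j)+tH_0(\mu_{j+1})/\mu_{j+1}\qquad(t>0).
$$
Take $t=\mu_{j+1}/H_0(\mu_{j+1})$, which is at least $c\mu_{j+1}^\delta$ by (A). Taking logarithms gives $\log_q\mu_{j+1}\le C\log_q\mu_j$ for large $j$. Consequently $\log_{q+1}\mu_j=O(j)$ and $\log^*\mu_j=o(j)$. This contradicts (10). ∎

### 4.2. The shape parameter and the mixing distribution

It remains to show that $\hat r$ does not overshoot $r^*$. We prove that a fit with too large a shape can be improved at every point without adding components. Sign-change arguments are classical in mixture theory; see Lindsay and Roeder (1993). We need two facts of this kind.

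*Generalized Gauss quadrature.* Let $\sigma$ be a positive measure on $(0,\infty)$ whose Laplace transform is finite on $(0,\infty)$, and let $0<z_1<\cdots<z_{2k}$. Then some positive measure with at most $k$ atoms in $(0,\infty)$ has the same transform at every $z_i$. If $\sigma$ has more than $k$ support points, this is the lower principal representation for the Chebyshev system $\{y^{z_i-z_1}\}$ on $[0,1]$, with $y=e^{-v}$ (Karlin and Studden, 1966, Chapter II).

*Sign rule.* Let $\sigma\ne0$ be a signed measure on $\mathbb R$ whose negative part consists of at most $k$ atoms $\lambda_1<\lambda_2<\cdots$, where $k\ge1$. Suppose that $S(x)=\int e^{-vx}d\sigma(v)$ converges absolutely for $x>0$. Then $S$ has at most $2k$ positive zeros, counted with multiplicity. If it has $2k$, it is positive for large $x$.

To verify the rule, we may assume that both parts of $\sigma$ are nonzero. The operator $\prod_j(\partial_x+\lambda_j)^2$ maps $S$ to a positive function, so Rolle's theorem gives the count. If $\sigma$ has no mass below $\lambda_1$, we can omit one factor $\partial_x+\lambda_1$ and still obtain a function without zeros. Thus $2k$ zeros force positive mass below $\lambda_1$, and this mass dominates as $x\to\infty$.

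**Lemma 4.1.** *Let $f^*=f(\cdot\,;r,G^*)$ with $G^*$ arbitrary, and let $f=f(\cdot\,;s,G)$ with $s>r$ and $G\in\mathbb G_m$. There is a function*
$$
\tilde f(x)=x^{r-1}\sum_{j=1}^ma_je^{-\lambda_jx},\qquad a_j\ge0,\ \lambda_j>0,
$$
*such that $\min(f,f^*)\le\tilde f\le\max(f,f^*)$ on $(0,\infty)$.*

*Proof.* Let $\mathcal E_s$ consist of the functions $x^{s-1}\sum_{j\le m}a_je^{-\lambda_jx}$ with $a_j\ge0$ and $\lambda_j\in\mathbb R$. Define $\mathcal E_r$ in the same way.

*Step 1: a fit with the maximal number of crossings.* Suppose that $\psi\in\mathcal E_s$ has $k\ge1$ distinct nonzero terms and meets $f^*$ at $2k$ points. Gauss quadrature gives a $\tilde\psi\in\mathcal E_r$, with at most $k$ terms, that meets $f^*$ at the same points.

By (5), the sign rule applies to $x^{1-s}(\tilde\psi-\psi)$. It also applies to $x^{1-r}(f^*-\tilde\psi)$, unless this function vanishes identically. The two functions then have exactly the same zeros, all simple, and both are positive for large $x$. In either case, $\tilde\psi$ lies between $\psi$ and $f^*$.

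*Step 2: reduction to Step 1.* For an integer $p\ge2$, put $v_\pm=(f-f^*)^\pm+1/p$ and
$$
\Phi_p(\psi)=\int_{1/p}^p\left[\left\{\frac{(\psi-f^*)^+}{v_+}\right\}^p+\left\{\frac{(\psi-f^*)^-}{v_-}\right\}^p\right]dx .
$$
Then $\Phi_p(f)\le p$.

A sequence in $\mathcal E_s$ that is bounded in $L^1$ on an interval has a subsequence converging locally uniformly in its interior to a member of $\mathcal E_s$. Indeed, each term is separately bounded in $L^1$, and terms with $|\lambda_j|\to\infty$ vanish in the interior. By Fatou's lemma, $\Phi_p$ therefore has a minimizer $\psi_p\in\mathcal E_s$. This minimizer is nonzero, because a small multiple of $f$ does better than zero.

Let $\psi_p$ have $k$ distinct nonzero terms. The first-order conditions say that a continuous function with the sign of $\psi_p-f^*$ is orthogonal on $[1/p,p]$ to the $2k$ functions $e^{-\lambda_jx}$ and $xe^{-\lambda_jx}$. These form a Chebyshev system, and $\psi_p-f^*$ has finitely many zeros by the sign rule. Hence $\psi_p-f^*$ changes sign at least $2k$ times. Step 1 supplies a $\tilde\psi_p\in\mathcal E_r$ with
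$$
\Phi_p(\tilde\psi_p)\le\Phi_p(\psi_p)\le p .
$$

The functions $\tilde\psi_p$ are bounded in $L^1$ on each compact interval. A subsequence therefore converges locally uniformly to some $\tilde f\in\mathcal E_r$. If $\tilde f$ were not between $f$ and $f^*$ at some point, $\Phi_p(\tilde\psi_p)$ would grow exponentially along this subsequence, a contradiction. Finally, $\tilde f\le f+f^*$ is integrable, so its nonzero terms have $\lambda_j>0$. ∎

**Lemma 4.2.** *Under the assumptions of Theorem 4.2, $\limsup\hat r\le r^*$ almost surely.*

*Proof.* Write $r=r^*$ and $s=\hat r$, and suppose that $s\ge r+\epsilon$ along a subsequence. Let $\hat f$ be the fitted density, and take $\tilde f$ from Lemma 4.1. Put $\hat g=x\hat f$ and $g^*=xf^*$. We derive incompatible bounds on the distance between $\tilde f$ and $\hat f$.

*Step 1: a crude bound on $s$.* By (2) and (3), the density of $\log X$ is at most $r$. For a small constant $c$, at least half of the $\log x_i$ are therefore farther than $c/m$ from every $\log\hat\mu_j$. By (7),
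$$
s\le1/\hat W\le Cm^2=O\{(\log n)^{2/3}\}.
$$
Since $s\ge r$, the distribution of the fitted means is tight, and so is $\hat F$.

*Step 2: an upper bound on the distance.* After normalization, $\tilde f$ is a competitor of the MLE. Hence
$$
P_n\log(\tilde f/\hat f)\le\log\int\tilde f\le\int(\tilde f-\hat f). \tag{13}
$$
Let $I=[n^{-1/6},n^{1/6}]$. In this step, $\gamma>0$ is a constant that may decrease from line to line. By (A) and Lemma 2.2(a), both the true and the empirical probabilities of $I^c$ are $O(n^{-\gamma})$. Because $\tilde f$ lies between $\hat f$ and $f^*$, and $\hat g\le s$,
$$
\tilde f-\hat f\le f^*,\qquad \log(\tilde f/\hat f)\ge-\log^+s-\log^-g^* .
$$
Splitting according to whether $g^*(x)\ge e^{-|\log x|}$ shows that
$$
\mathbb E\{\log^-g^*(X)\}^2\le\mathbb E(\log X)^2+C<\infty.
$$
By the strong law and the Cauchy–Schwarz inequality, restricting both ends of (13) to $I$ preserves the inequality up to an error $O(n^{-\gamma})$.

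On $I$, tightness and (2) bound $|\log\hat g|$ and $|\log g^*|$ by $Csn^{1/6}$. The same bound then holds for $|\log(x\tilde f)|$. Thus
$$
\log(\tilde f/\hat f)=\log(x^{1-r}\tilde f)-\log(x^{1-s}\hat f)-(s-r)\log x
$$
is a sum of three monotone functions, each bounded on $I$ by $Csn^{1/6}$. By integration by parts, replacing $F_n$ with $F$ on $I$ costs $O(sn^{-1/6})$. We obtain
$$
\int_I\{f^*\log(\tilde f/\hat f)-\tilde f+\hat f\}\le Cn^{-\gamma}.
$$
Since $\tilde f$ lies between $\hat f$ and $f^*$, the integrand satisfies
$$
\int_{\hat f}^{\tilde f}\frac{f^*-v}{v}\,dv\ \ge\ \int_{\hat f}^{\tilde f}\frac{\tilde f-v}{v}\,dv\ \ge\ \frac{(\tilde f-\hat f)^2}{2(\tilde f+\hat f)} .
$$
Using $\int\tilde f\le2$ and the Cauchy–Schwarz inequality, we conclude that
$$
\int_I|\tilde f-\hat f|\le Cn^{-\gamma}. \tag{14}
$$

*Step 3: a lower bound on the distance.* By (14) and tightness, $\tilde f$ has mass at least $1/2$ on a fixed compact subset of $(0,\infty)$. Its total mass is at most two, so its mixing measure has mass at least $1/4$ on a fixed compact set of scales. Consequently $\sum_{\lambda_j\le R}a_j\ge c$ for some fixed $R$. By (5),
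$$
x^{1-s}\tilde f(x)=\int e^{-vx}\sigma(v)\,dv,
$$
where $\sigma\ge0$ everywhere and $\sigma\ge c/\Gamma(s-r)$ on $[R+1,R+2]$.

Let $\hat\theta_j=\hat\mu_j/s$, and put
$$
\pi(z)=\prod_{j=1}^m(z-e^{-1/\hat\theta_j})^2=\sum_{i=0}^{2m}\pi_iz^i,\qquad U(x)=x^{1-s}\{\tilde f(x)-\hat f(x)\}.
$$
Then $|\pi_i|\le4^m$. The difference operator with coefficients $\pi_i$ annihilates $x^{1-s}\hat f$. For $1\le x\le2$, it follows that
$$
\sum_i\pi_iU(x+i)=\int e^{-vx}\pi(e^{-v})\sigma(v)\,dv\ge\frac{c^m}{\Gamma(s-r)} .
$$
Here we used that the square of a monic polynomial of degree $m$ has integral at least $c^m$ over a fixed interval, the minimum being attained by a Legendre polynomial. Integrating over $x\in[1,2]$ gives
$$
4^m(2m+2)\int_I|\tilde f-\hat f|\ge c^m/\Gamma(s-r).
$$
Now $m=o(\log n)$, and $\Gamma(s-r)\le n^{o(1)}$ by Step 1. Thus $\int_I|\tilde f-\hat f|\ge n^{-o(1)}$, which contradicts (14). ∎

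*Proof of Theorem 4.2.* Under any of the sufficient conditions, $(\hat r,\hat G)$ is relatively compact by Lemma 4.2 and the proof of Theorem 4.1. Each limit $(r_0,G_0)$ represents $F$ and has $r_0\le r^*$. Minimality gives $r_0=r^*$, and uniqueness of Laplace transforms gives $G_0=G^*$. Conversely, consistency of $(\hat r,\hat G)$ implies consistency of $\hat F$, so necessity follows from Theorem 4.1. ∎

## 5. The fitted subpopulations

We now fix the order and determine the subpopulations that the MLE reports.

**Theorem 5.1.** *Let $m\ge2$ be fixed. Suppose that $\bar F$ is regularly varying with index $-\kappa$, where $0<\kappa<1$, and put $\beta=(1-\kappa)/\kappa$. Almost surely, $\hat\alpha_1\to1$, $\hat\alpha_m\hat\mu_m\sim\bar x$, and*
$$
\frac{\hat\alpha_{j+1}}{\hat\alpha_j}\sim\frac1{\log_{m-j}n}\quad(1\le j<m),\qquad \log\hat\mu_j\sim\beta\log_{m-j+1}n\quad(1\le j\le m).
$$

*Proof.* We drop the hats. Here $q=1$, and Theorem 3.1 gives $1/r\sim W\sim\beta L_m$. Put $y_j=\log\mu_j$ and, for $j<m$,
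$$
T_j=\mu_jy_{j+1},\qquad z_j=ry_{j+1}.
$$
We will see that $T_j$ is the boundary between subpopulations $j$ and $j+1$.

*Step 1: separation of the means.* Lemma 3.1 gives $y_j\ge\beta L_{m-j+1}/2$, and Lemma 2.3(a) gives $y_1=O(L_m)$. By (7), $\sum_j\alpha_jy_j=O(L_m)$, so $\alpha_1\to1$.

Since $\mu_m\le n\bar x$, we may apply Lemma 2.3(c) with $B=6L_m^2$ and $K=y_{j+1}/B$. This yields $\log y_{j+1}=O(y_j)$. Induction on $j$ then gives $y_j=L_{m-j}^{o(1)}$ for $j<m$. Consequently
$$
y_j=y_{j+1}^{o(1)},\qquad \log T_j=O(y_j)=o(z_j),\qquad T_j=n^{o(1)}. \tag{15}
$$
In particular, $e^{-\gamma z_j}=o\{\bar F(T_j)\}$ for every $\gamma>0$.

Karamata's theorem gives $\mathbb E(X;X\le t)\sim\beta^{-1}t\bar F(t)$ (Bingham et al., 1987). Together with (15) and Lemma 2.2(a), it shows that for fixed $u>0$,
$$
P_n(X>uT_j)\sim u^{-\kappa}\bar F(T_j),\qquad P_n(X;X\le uT_j)\sim\beta^{-1}u^{1-\kappa}T_j\bar F(T_j). \tag{16}
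$$

*Step 2: a lower bound on the proportions.* Let $x=uT_j$, with $u$ in a compact subset of $(0,\infty)$. Then $\mu_j<x<\mu_{j+1}$ for large $n$, and (15) gives
$$
rh(x/\mu_j)=(u+o(1))z_j,\qquad rh(x/\mu_{j+1})=(1+o(1))z_j. \tag{17}
$$
For $k<j$ we have $h(x/\mu_k)\ge h(x/\mu_j)$. For $k>j+1$ we have $rh(x/\mu_k)/z_j\to\infty$.

On $[2T_j,3T_j]$, every other component density is thus at most $e^{-z_j/2}$ times that of component $j+1$. By (6),
$$
1=P_n(w_{j+1}/\alpha_{j+1})\ge\frac{P_n(2T_j\le X\le3T_j)}{\alpha_{j+1}+e^{-z_j/2}} .
$$
Hence $\alpha_{j+1}\ge c\bar F(T_j)$. It follows that both $\log\alpha_j$ and $\log\alpha_{j+1}$ are $o(z_j)$.

*Step 3: the likelihood equations.* Put $v_j=\sum_{k>j}w_k$. By Step 2 and (17),
$$
\log\frac{v_j(uT_j)}{1-v_j(uT_j)}=(u-1+o(1))z_j
$$
for fixed $u>0$. For all $u>0$, the derivative of the left side in $u$ is at least $T_j(r/\mu_j-r/\mu_{j+1})\ge z_j/2$. For fixed $\gamma\in(0,1)$ and large $n$, we therefore have
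$$
v_j(uT_j)\le e^{-\gamma z_j/2}\quad(u\le1-\gamma),\qquad 1-v_j(uT_j)\le e^{-(u-1)z_j/2}\quad(u\ge1+\gamma).
$$
The second bound also gives $x\{1-v_j(x)\}\le2T_je^{-\gamma z_j/2}$ for $x\ge(1+\gamma)T_j$. Insert these bounds in (6), use (16), and let $\gamma\downarrow0$. We find
$$
\sum_{k>j}\alpha_k=P_nv_j\sim\bar F(T_j),\qquad \sum_{k\le j}\alpha_k\mu_k=P_n\{X(1-v_j)\}\sim\beta^{-1}T_j\bar F(T_j).
$$
The ratios of successive $T_j$ diverge. By regular variation, the first sum is therefore asymptotic to its first term, and the second sum to its last term. Dividing gives
$$
\alpha_{j+1}\sim\bar F(T_j),\qquad \alpha_j/\alpha_{j+1}\sim y_{j+1}/\beta. \tag{18}
$$

*Step 4: solving the recursion.* By (6), $\sum_k\alpha_k\mu_k=\bar x$. The terms with $k<m$ are at most $n^{o(1)}$, so $\alpha_m\mu_m\sim\bar x$. Since $\alpha_m=n^{o(1)}$, Lemma 2.2(b) gives $y_m\sim\beta L_1$.

The two relations in (18), together with (15), give
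$$
\kappa(y_j+\log y_{j+1})\sim\log(1/\alpha_{j+1})=\sum_{k=2}^{j+1}\log y_k+O(1)\sim\log y_{j+1}.
$$
Thus $y_j\sim\beta\log y_{j+1}$, and downward induction yields $y_j\sim\beta L_{m-j+1}$. Substituting in (18) cancels $\beta$ and leaves $\alpha_j/\alpha_{j+1}\sim L_{m-j}$. ∎

## 6. Example: Generalized Pareto losses

Consider the density
$$
f^*(x)=\frac{\Gamma(r^*+\kappa)}{\Gamma(r^*)\Gamma(\kappa)}\,\frac{x^{r^*-1}}{(1+x)^{r^*+\kappa}},
$$
known in actuarial work as the generalized Pareto density. It has the form (1) with shape $r^*$, where $1/\theta$ has a Gamma distribution with shape $\kappa$ and scale one. No smaller shape $s$ is possible, because $x^{1-s}f^*(x)$ would have to be decreasing. Assumption (A) holds, and $\bar F(x)\sim cx^{-\kappa}$.

The table summarizes our results for this family when $m_n=O\{(\log n)^{1/3}\}$.

| Tail index | $(\hat r,\hat G)$ is consistent if and only if | Behavior of $\hat r$ for fixed $m$ |
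|---|---|---|
| $\kappa>1$ | $m_n\to\infty$ | eventually in $[\tau,\Delta]$ |
| $\kappa=1$ | $m_n-\tfrac12\log^*n\to\infty$ | $\hat r\sim1/\log_{2m}n$ |
| $\kappa<1$ | $m_n-\log^*n\to\infty$ | $\hat r\sim\kappa/\{(1-\kappa)\log_mn\}$ |

For $\kappa<1$, a fit of order three has
$$
\hat\alpha_1\to1,\qquad\hat\alpha_2\sim\frac1{\log\log n},\qquad\hat\alpha_3\sim\frac1{\log n\,\log\log n}.
$$
Neither $r^*$ nor $\kappa$ appears in these proportions.

## 7. Discussion and observations

Under (A), the compact range for $\hat r$ found by He and Chen (2022) persists under misspecification exactly when the population mean is finite. For a Pareto tail of index below one, the likelihood spends about $\log^*n$ components on the tail, and only the remaining components describe the body of the distribution. A fixed-order fit then reports small, well-separated, rich subpopulations whose proportions are set by $n$ and $m$. In this regime, such components are not evidence of distinct groups. We make no claim that the household incomes analyzed by He and Chen fall in this regime.

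Our results are asymptotic, and we have not assessed them by simulation. The function $\log^*n$ is at most four for any real sample, so the threshold is not a practical rule for choosing the order. It is the exact condition for consistency, and it shows that $m_n\to\infty$ is not enough. The upper restriction on $m_n$ in Theorem 4.2 was chosen to keep the proof short and is not claimed to be sharp.
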